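\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}

\title{Linear-Quadratic Games on Random Directed Chains and Trees:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Fouque \& Ichiba computed open-loop Nash equilibria of finite-horizon linear-quadratic games on a random directed chain, a random two-sided chain and a random $M$-ary tree, with the costs averaged over the random edges. Their theorem states that the Riccati system of the tree is solvable and that its solution depends only on depth. We prove it in a few lines, without induction and with the solution in closed form, by substituting a matrix for the variable of one scalar function. The same substitution gives the three equilibria at once, and shows that each is unique among strategy profiles bounded in $L^2$ uniformly over the players. For the one-sided chain with stationary coefficients, we obtain the asymptotic variance from a telescoping sum instead of Bessel integrals.
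\end{abstract}

\noindent\textit{Key Words and Phrases:} Linear-quadratic games, directed networks, Riccati equation, Catalan Markov chain.

\noindent\textit{AMS Subject Classifications:} 91A15, 60H30

\section{Introduction}

In a stochastic differential game on a directed network, each player steers one diffusion and pays for its distance to the diffusions of her neighbors. When the costs are quadratic, the equilibrium is governed by a system of Riccati equations. On an infinite network this system is infinite, and the work lies in solving it.

For sparse directed networks, the question was taken up by Feng, Fouque \& Ichiba, for deterministic chains and trees in \cite{FFI1} and for random ones in \cite{FFI2}. The only theorem of \cite{FFI2}, its Theorem 1, says that the Riccati system of the random tree has a solution, and that the weight a player gives to a descendant depends only on the number of generations between them. It is proved by induction on that number, keeping track of the labels of the vertices. The equilibria of the three networks in \cite{FFI2} come from three separate applications of the stochastic maximum principle, each with its own ansatz. The result featured in the abstract of \cite{FFI2} is the equilibrium of the chain and its description by a Catalan Markov chain. The corresponding asymptotic variance is found by summing a series of integrals of squared Bessel functions.

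Explicit equilibria are also known on finite networks. Niazi and \"Ozg\"uler \cite{NO} solve a deterministic opinion game, in which a unique open-loop equilibrium exists exactly when a certain function of the interaction matrix is nonsingular. Lacker and Soret \cite{LS} express a Markovian equilibrium on a finite transitive graph through the graph Laplacian. A general framework that allows infinite sparse graphs is given by Neuman and Tuschmann \cite{NT}. The work closest to ours in method is the later note \cite{FFI3} of Feng, Fouque \& Ichiba. It treats the ring and the one-sided chain by Fourier transforms and the classical linearization $S=-\dot u/u$ of the Riccati equation (see \cite{Reid}), and it records the matrix form of this linearization for the ring.

Our objective is a simpler proof of Theorem 1 of \cite{FFI2}, together with Lemma 1 and Propositions 1--4 of that paper. We keep its numbering and use none of its results. The function $S_t(z)$ that we need appears in \cite{FFI1,FFI2} as the generating function of the unknown coefficients of the chain. We \emph{define} it by a formula and then replace $z$ by a matrix. A finite Jordan block gives Theorem 1, with no induction. The transition matrix of the network gives the equilibrium, with no ansatz or backward stochastic differential equation. All the series in the equilibrium converge because the denominator of $S_t$ has no zero in the closed unit disc.

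Section \ref{sec:chain} treats the random directed chain, using only one property of its costs. Section \ref{sec:two} checks this property for the two-sided chain. Section \ref{sec:tree} does so for the tree and proves Theorem \ref{thm}; that proof needs only formulas \eqref{eq:u}--\eqref{eq:scalar} and can be read directly after them. Section \ref{sec:concl} concludes, and Appendix \ref{app} contains the computations for the Catalan Markov chain.

\section{Random Directed Chain Game}\label{sec:chain}

\subsection{Setup and Assumptions}

Fix $T,\sigma,\e>0$ and $c\ge0$. The players form a countable set $V$, and their states are
\begin{equation}\label{eq:state}
X^i_t=\xi^i+\int_0^t\alpha^i_s\,\dd s+\sigma W^i_t,\qquad i\in V,\quad 0\le t\le T .
\end{equation}
The $W^i$ are independent standard Brownian motions, and the $\xi^i$ are i.i.d., square-integrable and independent of them. Let $(\mathcal F_t)$ be the augmented filtration generated by the initial states and the Brownian motions, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. A strategy $\alpha^i$ is admissible if it is progressively measurable and $\E\int_0^T(\alpha^i_t)^2\dd t<\infty$. We call a profile $\alpha=(\alpha^i)_{i\in V}$ \emph{bounded} if these expectations are bounded in $i$. The cost of player $i$ is
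\begin{equation}\label{eq:cost}
J^i(\alpha)=\E\Big[\int_0^T\Big(\tfrac12(\alpha^i_t)^2+\e\,h^i(X_t)\Big)\dd t+c\,h^i(X_T)\Big].
\end{equation}
A profile is an open-loop Nash equilibrium if each $\alpha^i$ minimizes $J^i$ over all admissible strategies, the processes $\alpha^j$, $j\ne i$, being held fixed.

As in \cite{FFI2}, the strategies do not depend on the random edges, and $h^i$ is a penalty already averaged over them. In the random directed chain, $V=\{1,2,\dots\}$ and player $i$ is linked to player $i+1$ with probability $p$. Thus
\[
h^i(x)=\tfrac p2\,(x^{i+1}-x^i)^2 .
\]
We shall use only the following property.
\begin{itemize}
\item[(H)] Each $h^i$ is a nonnegative quadratic form in finitely many coordinates. There are a constant $\lambda\ge0$ and a stochastic matrix $P$ on $V$ such that, for all $i$,
\[
\partial_{x^i}h^i(x)=(Lx)^i,\qquad L:=\lambda(I-P).
\]
\end{itemize}
The chain satisfies (H) with $\lambda=p$ and $P_{i,i+1}=1$.

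Matrices on $V$ carry the norm $\|A\|=\sup_i\sum_j|A_{ij}|$, so that $\|P^k\|=1$. If $f(z)=\sum_{k\ge0}f_kz^k$ has absolutely summable coefficients, then $f(P):=\sum_kf_kP^k$ satisfies $\|f(P)\|\le\sum_k|f_k|$. For two such series, $(fg)(P)=f(P)g(P)$. Let $\cB$ be the Banach space of families $Z=(Z^i)_{i\in V}$ of random variables with $\|Z\|:=\sup_i\|Z^i\|_{L^2}<\infty$. A matrix of finite norm acts on $\cB$, with $\|AZ\|\le\|A\|\,\|Z\|$, and commutes with $\E_t$.

\subsection{Open-Loop Nash Equilibrium}

Put $\tau=T-t$ and $b=\sqrt{\e\lambda(1-z)}$, with the principal square root, and define
\begin{equation}\label{eq:u}
u_t(z)=\cosh(b\tau)+\frac{cb}{\e}\sinh(b\tau).
\end{equation}
This expression is even in $b$, so it is an entire function of $(t,z)$, real for real arguments. Since $u_t(0)\ge1$ for $t\in[0,T]$, we may define real functions $\phi^k$ on $[0,T]$ by the Taylor expansion
\begin{equation}\label{eq:S}
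S_t(z):=-\frac{\dot u_t(z)}{u_t(z)}=\sum_{k\ge0}\phi^k_t\,z^k .
\end{equation}
Here a dot denotes a derivative in $t$. From $\ddot u=b^2u$, $u_T=1$ and $\dot u_T=-cb^2/\e$ we get
\begin{equation}\label{eq:scalar}
\dot S_t=S_t^2-\e\lambda(1-z),\qquad S_T=c\lambda(1-z).
\end{equation}

\begin{lemma}\label{lem}
There is $R>1$ such that $|\phi^k_t|+|\dot\phi^k_t|=O(R^{-k})$, uniformly in $t\in[0,T]$. We have $\sum_k\phi^k_t=0$, and $\phi^0_t>0$ if $\lambda>0$ and $t<T$. For every stochastic matrix $P$, the function $\Phi_t:=S_t(P)$ is continuously differentiable in norm and, with $L=\lambda(I-P)$,
\begin{equation}\label{eq:matrix}
\dot\Phi_t=\Phi_t^2-\e L,\qquad \Phi_T=cL .
\end{equation}
\end{lemma}

\begin{proof}
Let $|z|\le1$. If $b\tau=0$, then $u_t(z)=1$. Otherwise $\operatorname{Re}b>0$ and $\tau>0$, so in
\begin{equation}\label{eq:exp}
2\e\,u_t(z)=(\e+cb)\,e^{b\tau}+(\e-cb)\,e^{-b\tau}
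\end{equation}
the first term has strictly larger modulus than the second. Hence $u_t(z)\ne0$. By compactness, $u$ has no zero on $[0,T]\times\{|z|\le R\}$ for some $R>1$. Cauchy's estimates for $S_t$ and $\dot S_t$ give the stated bound, which allows us to substitute $P$ for $z$ in \eqref{eq:scalar}. Finally, $S_t(1)=0$ because $u_t(1)\equiv1$, and $\dot u_t(0)<0$ when $\lambda,\tau>0$.
\end{proof}

\begin{prop}\label{prop:nash}
Under {\rm(H)}, the equations \eqref{eq:state} and
\begin{equation}\label{eq:feedback}
\alpha_t=-\Phi_tX_t=-\sum_{k\ge0}\phi^k_t\,P^kX_t
\end{equation}
define an open-loop Nash equilibrium. Up to null sets, it is the only bounded one. For the random directed chain it reads
\[
\dd X^i_t=-\sum_{k\ge0}\phi^k_tX^{i+k}_t\,\dd t+\sigma\,\dd W^i_t,\qquad i\ge1 .
\]
\end{prop}

\begin{proof}
We start from the usual first-order condition for quadratic tracking problems; compare \cite{BSV}. The cost $J^i$ is convex and quadratic in $\alpha^i$. Adding $\beta$ to $\alpha^i$ adds $\int_0^t\beta_s\dd s$ to $X^i_t$ and changes no other state. By (H) and Fubini's theorem, the derivative of $J^i$ in the direction $\beta$ is
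\[
\E\int_0^T\beta_t\Big(\alpha_t+cLX_T+\e\int_t^TLX_s\,\dd s\Big)^i\dd t .
\]
So a profile is an equilibrium if and only if, for almost every $t$,
\begin{equation}\label{eq:foc}
\alpha_t=-\E_t\Big[cLX_T+\e\int_t^TLX_s\,\dd s\Big].
\end{equation}

\emph{Existence.} By Picard iteration, the linear equation $X_t=\xi+\sigma W_t-\int_0^t\Phi_sX_s\,\dd s$ has a unique continuous $\cB$-valued solution, and it is adapted. Then $\alpha=-\Phi X$ is adapted and continuous in $\cB$, so it has a version that is a bounded admissible profile. Fix $t$ and let $x_s=\E_tX_s$ for $s\in[t,T]$. Then $\dot x=-\Phi x$, and \eqref{eq:matrix} gives
\begin{equation}\label{eq:second}
\ddot x=\e Lx,\qquad \dot x_T=-cLx_T ,
\end{equation}
because $\ddot x=(\Phi^2-\dot\Phi)x$. Since $\dot x_t=\alpha_t$, integrating \eqref{eq:second} over $[t,T]$ yields \eqref{eq:foc}.

\emph{Uniqueness.} Let $\alpha$ be a bounded equilibrium, so that $X$ is continuous in $\cB$. Modify $\alpha$ on a null set so that \eqref{eq:foc} holds for all $t$, and define $x$ as above. By \eqref{eq:state} and \eqref{eq:foc},
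\[
\dot x_s=\E_t\alpha_s=-cLx_T-\e\int_s^TLx_r\,\dd r ,
\]
so \eqref{eq:second} holds again. By \eqref{eq:matrix}, the function $y=\dot x+\Phi x$ solves $\dot y=\Phi y$ with $y_T=0$. Hence $0=y_t=\alpha_t+\Phi_tX_t$.
\end{proof}

\begin{remark}
Comparing the coefficients of $z^k$ in \eqref{eq:scalar}, with $\lambda=p$, gives the Riccati system of the chain in \cite{FFI2}. The $\phi^k$ are its only solution, by the case $M=1$ of Theorem \ref{thm}.
\end{remark}

\subsection{Stationary Solution and Catalan Markov Chain}

Let $\lambda>0$. Define $q_0=-1$ and $q_k=2\cdot4^{-k}C_{k-1}$ for $k\ge1$, where $C_n=\frac1{n+1}\binom{2n}n$ are the Catalan numbers. We check in Appendix \ref{app:stat} that
\begin{equation}\label{eq:limit}
\sum_{k\ge0}q_kz^k=-\sqrt{1-z}\quad(|z|\le1),\qquad
\lim_{T\to\infty}\phi^k_t=-\sqrt{\e\lambda}\;q_k .
\end{equation}
In particular, $(q_k)_{k\ge1}$ is a probability distribution. The matrix $Q=\sum_{k\ge0}q_kP^k$ therefore generates a Markov chain: at rate one it draws $k$ from this distribution and takes $k$ steps of $P$. On the directed chain, this is the Catalan Markov chain of \cite{FFI1}.

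Following \cite{FFI2}, we take $\e=\sigma=1$, start from zero, and replace each $\phi^k_t$ in \eqref{eq:feedback} by its limit. The resulting equation in $\cB$ is
\begin{equation}\label{eq:stat}
\dd X_t=\sqrt\lambda\,QX_t\,\dd t+\dd W_t,\qquad X_0=0 .
\end{equation}
For $x<0$, let $F(x)=e^{-\sqrt{-x}}$, $\rho_0(x)=1$ and
\begin{equation}\label{eq:rho}
\rho_k(x)=\frac1{2^k}\sum_{j=k}^{2k-1}\frac{(j-1)!}{(2j-2k)!!\,(2k-j-1)!}\,(-x)^{-j/2},\qquad k\ge1 .
\end{equation}

\begin{prop}\label{prop:cat}
{\rm(i)} For every stochastic matrix $P$ and every $\lambda>0$, the solution of \eqref{eq:stat} is the Gaussian process
\begin{equation}\label{eq:gauss}
X^i_t=\sum_{j\in V}\int_0^t\sum_{k\ge0}\pi_k\big(\sqrt\lambda\,(t-s)\big)\,(P^k)_{ij}\,\dd W^j_s ,
\end{equation}
where, for $t>0$,
\begin{equation}\label{eq:pi}
\pi_k(t)=\frac{t^{2k}}{k!}\,F^{(k)}(-t^2)=\frac{t^{2k}}{k!}\,\rho_k(-t^2)\,e^{-t}.
\end{equation}
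{\rm(ii)} For the random directed chain with $p>0$, and for $i\ge1$ and $d\ge0$,
\[
\lim_{t\to\infty}\operatorname{Cov}(X^i_t,X^{i+d}_t)=\frac{q_{d+1}+q_{d+3}+q_{d+5}+\cdots}{\sqrt p},
\qquad
\lim_{t\to\infty}\operatorname{Var}(X^i_t)=\frac1{\sqrt{2p}} .
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:cat}.
\end{proof}

\begin{remark}
The constant $1/\sqrt2$ is thus the probability that a jump of the Catalan Markov chain has odd length. For $p=1$, the limiting covariances are given in \cite[Proposition 6]{FFI1} as series of Bessel integrals, and part (ii) evaluates these series. Formula \eqref{eq:rho} is the one in Appendix A.2 of \cite{FFI2}; its numerator is misprinted in the statement of Proposition 2 there.
\end{remark}

\section{Random Two-sided Directed Chain Game}\label{sec:two}

Now $V=\mathbb Z$. A player is linked to her right neighbor with probability $p_+$ and to her left neighbor with probability $p_-$. The two links have weights $p$ and $1-p$, where $0<p<1$, so that
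\[
h^i(x)=\tfrac12\,p\,p_+(x^{i+1}-x^i)^2+\tfrac12(1-p)\,p_-(x^i-x^{i-1})^2 .
\]
Let $\lambda=pp_++(1-p)p_-$ and $a=pp_+/\lambda$, with $a=1/2$ if $\lambda=0$. Then (H) holds with $P_{i,i+1}=a$ and $P_{i,i-1}=1-a$.

\begin{prop}\label{prop:two}
The unique bounded open-loop Nash equilibrium of the random two-sided chain is
\[
\alpha^i_t=-\sum_{k\ge0}\phi^k_t\sum_{\ell=0}^k\binom k\ell a^\ell(1-a)^{k-\ell}\,X^{i+2\ell-k}_t .
\]
If $\lambda>0$, the solution of \eqref{eq:stat} is
\[
X^i_t=\sum_{k\ge0}\sum_{\ell=0}^k\binom k\ell a^\ell(1-a)^{k-\ell}\int_0^t\pi_k\big(\sqrt\lambda\,(t-s)\big)\,\dd W^{i+2\ell-k}_s .
\]
\end{prop}

\begin{proof}
Among $k$ steps of $P$, the number $\ell$ of steps to the right is binomial with parameters $k$ and $a$. Insert this in \eqref{eq:feedback} and \eqref{eq:gauss}.
\end{proof}

Proposition 3 of \cite{FFI2} is the second formula for $p_+=p_-=1$, with even and odd $k$ written separately.

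\section{Random Directed Tree Game}\label{sec:tree}

\subsection{Setup and Assumptions}

Let $V$ be the rooted tree in which every vertex $v$ has a set $C(v)$ of $M\ge1$ children. We write $v\preceq w$ if $w$ is $v$ or a descendant of $v$. Each edge is present independently with probability $p\in[0,1]$. If $N_v\subseteq C(v)$ is the set of children linked to $v$, the averaged penalty is
\[
h^v(x)=\frac12\,\E\Big[\Big(x^v-\frac1{|N_v|}\sum_{w\in N_v}x^w\Big)^2;\ N_v\neq\emptyset\Big].
\]
Let $\lambda=\mathbb P(N_v\ne\emptyset)=1-(1-p)^M$. In $\partial_{x^v}h^v$, the coefficient of $x^v$ is $\lambda$. The coefficients of the children add up to $-\lambda$, and by symmetry they are equal. So (H) holds with $P_{vw}=1/M$ for $w\in C(v)$.

\subsection{Solution of the Riccati System and Open-Loop Nash Equilibrium}

The Riccati system of \cite[Section 4]{FFI2} has one unknown function for each pair $v\preceq w$:
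\begin{equation}\label{eq:tree}
\dot\phi^{v,w}_t=\sum_{v\preceq y\preceq w}\phi^{v,y}_t\phi^{y,w}_t-\e L_{vw},\qquad \phi^{v,w}_T=cL_{vw}.
\end{equation}
Here $L_{vv}=\lambda$, $L_{vw}=-\lambda/M$ for $w\in C(v)$, and $L_{vw}=0$ otherwise. In \cite{FFI2} these three cases are displayed separately, the vertices are labelled $(n,k)$, and $\lambda$ is written $1-p_0$.

\begin{theorem}\label{thm}
For all $T,\e>0$, $c\ge0$, $M\ge1$ and $p\in[0,1]$, the system \eqref{eq:tree} has exactly one solution on $[0,T]$, and this solution depends only on depth. If $w$ lies $m$ generations below $v$, then
\[
\phi^{v,w}_t=M^{-m}\phi^m_t ,
\]
where $\phi^m_t$ is the Taylor coefficient in \eqref{eq:S}.
\end{theorem}

\begin{proof}
Take a path $v_0,\dots,v_m$ with $v_{r+1}\in C(v_r)$. Let $A_t$ be the upper triangular matrix with entries $M^{s-r}\phi^{v_r,v_s}_t$, $0\le r\le s\le m$. The equations \eqref{eq:tree} for the pairs on this path say exactly that
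\[
\dot A_t=A_t^2-\e\lambda(I-B),\qquad A_T=c\lambda(I-B),
\]
where $B$ has ones just above the diagonal and zeros elsewhere. This equation is finite-dimensional with a polynomial right-hand side, so it has at most one solution. Since $B$ is nilpotent, we may substitute it for $z$ in \eqref{eq:scalar}, and we obtain the solution $\sum_{k\le m}\phi^k_tB^k$. The equations on the path therefore hold if and only if $M^{s-r}\phi^{v_r,v_s}_t=\phi^{s-r}_t$ for all $r\le s$. Every pair $v\preceq w$ lies on such a path, and the theorem follows.
\end{proof}

In particular, replacing each $\phi^{y,w}$ in \eqref{eq:tree} by a coefficient $\phi^{v,w'}$ of the same depth closes the system on the coefficients of any single player $v$.

\begin{prop}\label{prop:tree}
With $\phi^{v,w}$ the solution of \eqref{eq:tree}, the strategies $\alpha^v_t=-\sum_{w\succeq v}\phi^{v,w}_tX^w_t$ form an open-loop Nash equilibrium of the random tree game. It is the only bounded one.
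\end{prop}

\begin{proof}
The entry $(P^m)_{vw}$ is $M^{-m}$ if $w$ lies $m$ generations below $v$, and $0$ otherwise. By Theorem \ref{thm}, these strategies are \eqref{eq:feedback}, and Proposition \ref{prop:nash} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

The three games of \cite{FFI2} have the same equilibrium, $\alpha_t=-S_t(P)X_t$. The random network enters only through the number $\lambda$ and the transition matrix $P$. Along any path of the tree, the Riccati system is the scalar equation \eqref{eq:scalar} evaluated at a Jordan block, which explains why its solution depends on depth alone. The equilibrium formula holds for any other countable network whose averaged costs satisfy (H), with no assumption of symmetry and for every finite horizon.

\appendix
\section{Appendix}\label{app}

\subsection{Stationary Solution: Proof of \eqref{eq:limit}}\label{app:stat}

For $|z|<1$, the first identity is the binomial series. Since $q_k>0$ for $k\ge1$, letting $z\uparrow1$ gives $\sum_{k\ge1}q_k=1$, and the identity extends to $|z|\le1$ by continuity. Next, \eqref{eq:exp} gives the explicit form of $S_t$ stated in \cite[Lemma 1]{FFI2}:
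\[
S_t(z)=b\,\frac{(\e+cb)-(\e-cb)e^{-2b\tau}}{(\e+cb)+(\e-cb)e^{-2b\tau}} .
\]
On $|z|\le1/2$, $\operatorname{Re}b$ is bounded below by a positive constant, because $\lambda>0$. So $S_t\to b$ uniformly there as $T\to\infty$, and the Taylor coefficients converge.

\subsection{Proof of Proposition \ref{prop:cat}}\label{app:cat}

(i) Let $G=\sqrt\lambda\,Q$. Variation of constants in $\cB$ gives $X_t=W_t+\int_0^tGe^{(t-s)G}W_s\,\dd s$. Integrating by parts for each $W^j$, we get
\[
X^i_t=\sum_j\int_0^t\big(e^{(t-s)G}\big)_{ij}\,\dd W^j_s .
\]
The map $f\mapsto f(P)$ is a continuous algebra homomorphism, so $e^{tQ}=\sum_k\pi_k(t)P^k$ if we define the $\pi_k$ by
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\pi_k(t)z^k=e^{-t\sqrt{1-z}}=F(-t^2+t^2z).
\end{equation}
This proves \eqref{eq:gauss}, and Taylor's formula gives the first expression in \eqref{eq:pi}.

For the second we use Lagrange inversion \cite[Section 5.4]{Stanley}. It states that if the power series $y(z)$ satisfies $y=zg(y)$ with $g(0)\neq0$, then $[z^k]H(y)=\frac1k[y^{k-1}]H'(y)g(y)^k$ for every power series $H$ and $k\ge1$. Take $y=1-\sqrt{1-z}$, $g(y)=1/(2-y)$ and $H(y)=e^{ty}$. Then
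\[
e^t\pi_k(t)=\frac tk\,[y^{k-1}]\frac{e^{ty}}{(2-y)^k}
=\frac1{2^kk!}\sum_{n=0}^{k-1}\frac{(k+n-1)!}{2^n\,n!\,(k-1-n)!}\,t^{k-n},
\]
which equals $t^{2k}\rho_k(-t^2)/k!$ on setting $j=k+n$.

\medskip
(ii) On the unit circle $z=e^{\mathrm i\theta}$, write $r=\sqrt{1-z}$. Since $|\arg r|\le\pi/4$, we have $r+\bar r\ge|1-z|^{1/2}$, so $f=1/(r+\bar r)$ is integrable. Let $\gamma_d=\frac1{2\pi}\int_0^{2\pi}z^{-d}f\,\dd\theta$ be its Fourier coefficients. By \eqref{eq:gauss}, the It\^o isometry, Parseval's identity for \eqref{eq:gen} and Fubini's theorem,
\begin{align*}
\sqrt p\,\lim_{t\to\infty}\operatorname{Cov}(X^i_t,X^{i+d}_t)
&=\int_0^\infty\sum_{k\ge0}\pi_k(s)\pi_{k+d}(s)\,\dd s\\
&=\int_0^\infty\frac1{2\pi}\int_0^{2\pi}z^{-d}e^{-s(r+\bar r)}\,\dd\theta\,\dd s=\gamma_d .
\end{align*}
Now $r^2-\bar r^2=\bar z-z$, that is,
\[
(\bar z-z)f=r-\bar r .
\]
Comparing the $k$-th Fourier coefficients gives $\gamma_{k-1}-\gamma_{k+1}=q_k$ for $k\ge1$. By the Riemann--Lebesgue lemma $\gamma_k\to0$, so telescoping yields $\gamma_d=q_{d+1}+q_{d+3}+\cdots$. In particular, evaluating the series in \eqref{eq:limit} at $z=\pm1$,
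\[
\gamma_0=\sum_{k\text{ odd}}q_k=\frac12\Big(\sum_{k\ge0}q_k-\sum_{k\ge0}(-1)^kq_k\Big)=\frac{0+\sqrt2}2=\frac1{\sqrt2}.
\]
This completes the proof.\qed

\begin{remark}
The expansion used in part (i) is known, and is derived here for completeness. Identity \eqref{eq:gen} is a form of Carlitz's generating function for the Bessel polynomials \cite{Carlitz}. The law $(\pi_k(t))_{k\ge0}$ is that of the space-fractional Poisson process of index $1/2$ of Orsingher and Polito \cite{OP}. Barber\'an and Miana \cite{BM} give the operator version for all power-bounded operators and general fractional powers.
\end{remark}

\end{document}
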